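# The Exact First-Order Risk of Best Arm Identification with Sampling Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best arm identification when each observation has a price, and the learner minimizes its sampling cost plus either its probability of misidentification or its simple regret. Harding and Kandasamy determined this risk up to polylogarithmic factors, with a further additive gap for simple regret. We determine it up to a factor $1+o(1)$, uniformly in the number of arms and in the gaps. For each penalty we give an explicit benchmark, a policy that attains it without knowing the instance, and a matching lower bound on every Gaussian instance. The relative error tends to zero as a single parameter, which measures how much confidence the learner can afford, tends to infinity. For misidentification, the benchmark combines the characteristic time with the gap entropy. For simple regret, it solves a fixed-point equation. This equation also covers tied arms, and it is correct up to universal constants for every vector of gaps.

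## 1 Introduction

In best arm identification (BAI), a learner samples from several distributions and then recommends the one it believes has the largest mean. Harding and Kandasamy [1] replace the usual budget or confidence level by a price $c$ per observation. Their algorithm, DBCARE, has risk within a factor of order $\log K\log(K/c)$ of their lower bound for misidentification. A similar guarantee holds for simple regret when the best arm is well separated.

In this setting the risk is an amount of money, so its leading constant matters. Classical asymptotics give this constant when the instance is fixed and $c\to0$: the risk is about $cT^*\log(1/c)$, where $T^*$ is the characteristic time [2–4]. With many arms or small gaps, that formula is no longer correct.

**Example (Screening).** A laboratory screens $K$ compounds, with unit Gaussian noise and $c=K^{-5/4}$. One compound exceeds all others by $1$. The misidentification guarantee in [1] has order $K^{-1/4}\log^3K$, and the classical formula gives $\frac52K^{-1/4}\log K$. We show that the correct value is $(\frac12+o(1))K^{-1/4}\log K$.

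Now let two compounds tie for best, and use simple regret. The gap-dependent bounds in [1] are $0$ and $O(K^{-1/12}\log K)$. The correct value is again $(\frac12+o(1))K^{-1/4}\log K$.

### 1.1 Model

An instance $\nu$ has $K\ge2$ arms with means $\mu_1\ge\dots\ge\mu_K$, presented in an unknown order. Rewards are independent and $\sigma$-sub-Gaussian, meaning that $\mathbb E e^{y(X-\mu_i)}\le e^{\sigma^2y^2/2}$ for all $y$. Let $\Delta_i=\mu_1-\mu_i$ and $H(\nu)=\sum_{i\ge2}\Delta_i^{-2}$. Let $\mathcal M_H$ be the class of instances with $H(\nu)\le H$.

A policy $\pi$ knows $K,\sigma,c$, stops almost surely after $\tau$ pulls, and recommends an arm $\hat I$. Its risks are
$$\mathcal R_{\rm MI}(\pi,\nu)=\mathbb P(\mu_{\hat I}\ne\mu_1)+c\,\mathbb E\tau,\qquad \mathcal R_{\rm SR}(\pi,\nu)=\mathbb E[\mu_1-\mu_{\hat I}]+c\,\mathbb E\tau .$$
We write $\overline{\mathbb E}_\nu$ for expectation averaged over the $K!$ labelings of $\nu$. The letter $C$ denotes universal constants that may change from line to line.

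Unlike [1], we impose no bound on the means. Theorems 1 and 4(a) only use alternatives with means in $[\mu_K,\mu_1+\Delta_K]$, so they also hold in any bounded model containing this interval.

### 1.2 Summary of our contributions and results

**Benchmarks.** Let $x=\sigma^2cH(\nu)$, and let $\mathrm{Ent}$ be the gap entropy. For misidentification, our benchmark is
$$\Phi_{\rm MI}=cT^*\log(e+1/x)+2x\,\mathrm{Ent}.$$
The benchmark $\Phi_{\rm SR}$ for simple regret solves the fixed-point equation (4). Each comes with a confidence parameter $\Lambda$.

**Lower bounds.** A policy that stays within a factor $e^{o(\Lambda)}$ of the benchmark near a Gaussian instance must spend $(1-o(1))\Phi$ on that instance (Theorems 1 and 4). For simple regret we also prove a constant-factor lower bound for all gap vectors. This addresses both future directions listed in [1].

*Proof ideas.* The main difficulty is the coefficient $2$ of the entropy. Whenever the entropy matters, some large set of arms has nearly equal means. We move a single arm into that set and use the exchangeability of the resulting sample counts.

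**Algorithm and upper bounds.** One algorithm, PACE, has risk $(1+o(1))\Phi+O(Kc)$ for either penalty (Theorems 2 and 5). The bounds are nonasymptotic. They also give the exact worst-case misidentification curve over $\mathcal M_H$,
$$(2+o(1))\,x\max\{4\log(1/x),\ \log(1/x)+\log\log K\},$$
which changes form when $\log K\approx x^{-3}$ (Corollary 3).

*Proof ideas.* Cheap pilot samples estimate the gaps, and a typical arm then faces one expensive test of the right size. Close competitors are tested together, so that they share the samples of the best arm.

### 1.3 Related work

**Sampling costs.** The closest work is [1]. Chernoff [2], Garivier and Kaufmann [3], and Qin and Russo [4] obtain exact constants for a fixed instance; the general cost model of [4] covers both penalties. These limits are not uniform over instances. The idea of tying the confidence level to $cn$ after $n$ observations appears in Lai's one-parameter sequential tests [5].

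**Gap entropy.** Chen and Li [6] introduced the gap entropy for fixed-confidence BAI, after finding an unavoidable $H\log\log K$ term in that setting. Following progress by Chen, Li and Qiao [7], their conjectures were proved by Aronow, Kallus and Lopatto [8] and by Yao, Zhao and Zhou [9]. These results hold up to constant factors, and their adaptive algorithms pay an extra term of order $\Delta_2^{-2}\log\log\Delta_2^{-1}$. The entropy coefficients in their lower bounds are $1/32$ and $1/4$, respectively.

We borrow three ideas from this line of work: symmetrizing the policy, using windows of sample counts, and allocating error probability in proportion to sampling effort. Our exchangeability step is the counting argument behind permutation tests.

**Elimination.** We follow Karnin, Koren and Somekh [10] in using dyadic rounds with a reference arm chosen by median elimination [11]. Planning an experiment from a pilot sample is classical [12].

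**Paper organization.** Section 2 describes the results for two arms, and Section 3 gives the general statements and the algorithm. All proofs are in the appendices.

## 2 Two-Arm Setting

The statements in this section are special cases of those in §3. For two arms, $T^*=8\sigma^2/\Delta^2$ and the entropy vanishes.

### 2.1 Probability of misidentification in the two-arm setting

The benchmark is
$$\Phi_{\rm MI}=\frac{8\sigma^2c}{\Delta^2}\log\Big(e+\frac{\Delta^2}{\sigma^2c}\Big).$$
As $\Delta^2/(\sigma^2c)\to\infty$, this is $32+o(1)$ times the lower bound in [1]. Theorems 1 and 2 show that $32$ is the correct factor for policies that adapt to the gap.

Theorem 2 also gives risk at most $C\min\{1,\Phi_{\rm MI}\}+Cc$ for every $\Delta$. It was conjectured in [1, §2.1] that at least a doubly logarithmic factor must be lost. No such loss is necessary.

### 2.2 Simple regret in the two-arm setting

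If $\Delta\le2(\sigma^2c)^{1/3}$, then $\Phi_{\rm SR}=2(\sigma^2c)^{1/3}$. Otherwise $\Phi_{\rm SR}$ is the solution of
$$z=\frac{8\sigma^2c}{\Delta^2}\log\frac{e\Delta}{z}.$$
To interpret this, note that a policy with risk $z$ can afford an error probability of about $z/\Delta$. The right side is the cost of reaching that error probability. With $K$ arms, each arm receives its own affordable error probability.

## 3 K-arm Setting

For a vector $t=(t_i)_{i\in J}$ with positive entries, define
$$T(t)=\min\Big\{n+\sum_{i\in J}n_i:\ n,n_i>0,\ \ \frac1n+\frac1{n_i}\le\frac1{t_i}\ \text{ for all }i\in J\Big\}.$$
Solving for $n_i$ gives
$$T(t)=\|t\|_1+X(t),\qquad X(t)=\min_{n>\max_i t_i}\Big(n+\sum_i\frac{t_i^2}{n-t_i}\Big)\le3\|t\|_2, \tag{1}$$
where the inequality follows by taking $n=2\|t\|_2$. Both functions are zero for empty $J$.

The function $X$ is homogeneous, and nondecreasing in the entries and in $J$. It is subadditive over disjoint index sets, as one sees by adding the two values of $n$. With $t_i=2\sigma^2/\Delta_i^2$ for $i\ge2$, the value $T(t)$ is the Gaussian characteristic time $T^*$ of [3].

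A policy tailored to one instance can beat any adaptive policy on it. Instance-wise lower bounds therefore need an assumption about other instances. Let $\mathcal N_\kappa(\nu)$ be the set of Gaussian instances with variance $\sigma^2$, in any labeling, whose ordered gaps satisfy $\Delta_i'\ge\kappa\Delta_i$ for all $i$.

### 3.1 Probability of misidentification in the K-arm setting

Assume $\Delta_2>0$. For $s\in\mathbb Z$, put $\theta_s=2^{-s}$ and
$$G_s=\{i\ge2:\theta_s\le\Delta_i/\sigma<2\theta_s\},\qquad x_s=\sigma^2c\sum_{i\in G_s}\Delta_i^{-2},\qquad x=\sum_sx_s. \tag{2}$$
Sums over $s$ range over nonempty groups. The gap entropy is $\mathrm{Ent}=\sum_s(x_s/x)\log(x/x_s)$.

Let $t_i=2\sigma^2/\Delta_i^2$ and $\lambda=\log(e+1/x)$. For $i\in G_s$, let $\lambda_i=\lambda+\log(x/x_s)$. The benchmark $\Phi=\Phi_{\rm MI}=c\lambda T^*+2x\,\mathrm{Ent}$ can then be written as
$$\Phi=c\sum_{i\ge2}t_i\lambda_i+c\lambda X(t). \tag{3}$$
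Its confidence parameter is $\Lambda=\log(e+1/\Phi)$. If $\Delta_2=0$, we set $\Phi_{\rm MI}=\infty$.

**Lower bound.**

**Theorem 1.** *Let $\nu$ be Gaussian with variance $\sigma^2$ and $\Delta_2>0$, and let $A\ge1$. If $\mathcal R_{\rm MI}(\pi,\nu')\le A\Phi_{\rm MI}(\nu)$ for all $\nu'\in\mathcal N_{\Lambda^{-3}}(\nu)$, then*
$$c\,\overline{\mathbb E}_\nu\tau\ge\Big(1-C\frac{\log(eA\Lambda)}{\Lambda}\Big)\Phi_{\rm MI}(\nu).$$

**A policy.** Put $p=0$ for misidentification and $p=1$ for simple regret. Dividing the rewards by $\sigma$, and dividing $c$ and the risk by $\sigma^p$, reduces the problem to $\sigma=1$. We use this normalization in the algorithm and in all proofs.

The subroutine $\mathrm{Select}(S,m)$ is a version of median elimination. In stage $j=1,2,\dots$, it pulls each remaining arm $mj^5$ times and keeps the empirically better half, rounded up. It returns the last remaining arm.

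Define
$$\ell(r,k)=\ell_*+\log\Big(e+\frac{\theta_r^{p+2}}{ck}\Big),\qquad \ell_*=10^{32},$$
and let $r_0$ be the least integer $r$ with $\ell(r,K)^{7/8}\theta_r^{-2}\ge1$.

> **Algorithm 1: Pilot-And-Certify Elimination (PACE).** Start with $S=[K]$. For $r=r_0,r_0+1,\dots$, while $|S|>1$, perform the following steps, always with fresh samples.
>
> 1. Set $k=|S|$, $\theta=\theta_r$, $u=ck\theta^{-2}$, $\ell=\ell(r,k)$, $\eta=\ell^{-1/8}$ and $m=\lceil\ell^{7/8}\theta^{-2}\rceil$.
> 2. *Quit* if the cost spent so far plus $u$ exceeds $\theta^p$. On quitting, return any arm of $S$ if $p=0$, and return $\mathrm{Select}(S,\lceil(ck)^{-2/3}\rceil)$ if $p=1$.
> 3. Let $a=\mathrm{Select}(S,m)$. Pull each arm of $S$ another $m$ times. Let $d_i$ be the empirical mean of $a$ minus that of $i$.
> 4. If $d_i\ge\eta^2\theta$ for all $i\in S\setminus\{a\}$, call the round *full* and set $J=S\setminus\{a\}$. Otherwise set $J=\{i\in S:d_i\ge\theta\}$.
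> 5. Set $\hat t_i=2((1-2\eta)d_i)^{-2}$ for $i\in J$, and take $(n,(n_i))$ attaining $T(\ell\hat t)$. Pull $a$ a further $\lceil n\rceil$ times and each $i\in J$ a further $\lceil n_i\rceil$ times. Remove $i\in J$ from $S$ if its new empirical difference from $a$ is at least $(1-2\eta)d_i$. Skip this step if $J$ is empty.
>
> Return the remaining arm.

**Theorem 2.** *On every $\sigma$-sub-Gaussian instance, PACE with $p=0$ has risk at most $C$ and satisfies*
$$\mathcal R_{\rm MI}({\rm PACE},\nu)\le(1+C\Lambda^{-1/8})\,\Phi_{\rm MI}(\nu)+CKc .$$

To compare directly with [1], we take the worst case over $\mathcal M_H$. With $x=\sigma^2cH$ and $\lambda=\log(e+1/x)$, let
$$W(H)=2x\max\{4\lambda,\ \lambda+\log\log(eK)\},\qquad\Lambda_H=\log(e+1/W(H)).$$

**Corollary 3.** *For every $H>0$,*
$$\sup_{\nu\in\mathcal M_H}\mathcal R_{\rm MI}({\rm PACE},\nu)\le(1+C\Lambda_H^{-1/8})W(H)+CKc.$$
*Conversely, let $A\ge1$ and suppose $\sup_{\mathcal M_{H'}}\mathcal R_{\rm MI}(\pi,\cdot)\le AW(H')$ for all $H'\ge H$. Then*
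$$\sup_{\nu\in\mathcal M_H}\mathcal R_{\rm MI}(\pi,\nu)\ge\Big(1-C\frac{\log(eA\Lambda_H)}{\Lambda_H}\Big)W(H).$$

The guarantee for DBCARE is $760\log K\,\log(K\log K/(ec^2))$ times the lower bound $\frac x4\log(e/x)$. As $W(H)\to0$, Corollary 3 replaces this factor by
$$(1+o(1))\max\{32,\ 8+8\lambda^{-1}\log\log(eK)\},$$
and shows that no smaller factor holds for all $H$ simultaneously.

### 3.2 Simple regret in the K-arm setting

Ties are now allowed. For $z>0$, let
$$t_i(z)=\frac{2\sigma^2}{(\Delta_i\vee z)^2},\qquad\lambda_i(z)=\log\frac{e(\Delta_i\vee z)}z .$$
Define $\Phi=\Phi_{\rm SR}$ as the solution of
$$z=c\sum_{i\ge2}t_i(z)\lambda_i(z)+c\lambda_2(z)X(t(z)). \tag{4}$$
The right side is continuous and nonincreasing, with limits $\infty$ and $0$, so the solution exists and is unique. Thus (3) holds with $t_i=t_i(\Phi)$, $\lambda_i=\lambda_i(\Phi)$ and $\lambda=\lambda_2$. The confidence parameter is now
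$$\Lambda=\frac{\Phi}{\sigma^2c\sum_{i\ge2}(\Delta_i\vee\Phi)^{-2}}\ge2\lambda\ge2 .$$
It tends to infinity whenever $\Delta_2/\Phi$ does. As in the screening example, it can also tend to infinity when $\Delta_2=0$.

**Lower bound.**

**Theorem 4.** *Let $\nu$ be Gaussian with variance $\sigma^2$, let $\Phi=\Phi_{\rm SR}(\nu)$, and let $A\ge1$.*

*(a) If $\mathcal R_{\rm SR}(\pi,\cdot)\le A\Phi$ on $\mathcal N_{\Lambda^{-3}}(\nu)$, then $c\,\overline{\mathbb E}_\nu\tau\ge\big(1-C\log(eA\Lambda)/\Lambda\big)\Phi$.*

*(b) If $\mathcal R_{\rm SR}(\pi,\cdot)\le A\Phi$ on $\mathcal N_1(\nu)$, then $c\,\mathbb E_\nu\tau\ge\Phi/(4000A^2)$.*

Part (b) confirms the conjecture in [1] that minimax policies must incur an additive gap. Let $\epsilon_0=(\sigma^2cK)^{1/3}$. If all gaps are at most $\epsilon_0$, then (4) gives $\Phi\ge\epsilon_0$. A policy with worst-case risk $A\epsilon_0$ therefore spends at least $\epsilon_0/(4000A^2)$ on each such Gaussian instance, however small $\Delta_2$ is.

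**A policy.** We use the same algorithm with $p=1$.

**Theorem 5.** *On every $\sigma$-sub-Gaussian instance, PACE with $p=1$ satisfies*
$$\mathcal R_{\rm SR}({\rm PACE},\nu)\le\Big(1+C\Big(\frac1\Lambda+\frac{Kc}{\Phi_{\rm SR}}\Big)^{1/8}\Big)\Phi_{\rm SR}+CKc .$$
*In particular, its risk is always at most $C(\Phi_{\rm SR}+Kc)$.*

By (1) and (4), $\Phi_{\rm SR}\le2(\sigma^2cK)^{1/3}$. Theorem 5 therefore also removes the factor $\log K$ from the minimax guarantee in [1].

The upper and lower bounds combine as follows.

**Corollary 6.** *Fix either penalty. Consider any sequence of values $K,c$ and Gaussian instances $\nu$ with $\Lambda\to\infty$ and $Kc=o(\Phi(\nu))$. Then PACE has risk at most $(1+o(1))\Phi(\nu)$. Every sequence of policies whose risk is at most $e^{o(\Lambda)}(\Phi(\nu')+Kc)$ on all Gaussian instances $\nu'$ satisfies $c\,\overline{\mathbb E}_\nu\tau\ge(1-o(1))\Phi(\nu)$.*

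## 4 Conclusion

We have identified the first-order risk of BAI with sampling costs for both penalties, with no restriction on how the number of arms grows. One algorithm attains both benchmarks.

**Limitations and future directions.** The constants in our remainder terms are very large, and we make no claim that PACE is practical. Its additive term is $CKc$, whereas that of DBCARE is $(K+1)c$. We do not determine the leading constant when $\Lambda$ stays bounded. The correct order of the relative error, which we bound by $\Lambda^{-1/8}$ above and by $\log\Lambda/\Lambda$ below, also remains open.

## A Results from Prior Works

Let $N_i$ be the total number of pulls of arm $i$.

**Lemma 1** ([13, Lemma 1]). *For unit-variance Gaussian instances $\nu,\nu'$ and any event $E$ determined at the stopping time,*
$$\sum_i\mathbb E_\nu[N_i]\frac{(\mu_i-\mu_i')^2}2\ \ge\ \mathrm{kl}(\mathbb P_\nu(E),\mathbb P_{\nu'}(E))\ \ge\ \mathbb P_\nu(E)\log\frac1{\mathbb P_{\nu'}(E)}-\log2 .$$

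The next lemma is the argument of [11], applied at all accuracies at once. Guarantees of this kind appear in [14]. We include the short proof.

**Lemma 2.** *$\mathrm{Select}(S,m)$ uses at most $C|S|m$ pulls. Its output $a$ satisfies $\mathbb P(\max_{i\in S}\mu_i-\mu_a>y)\le4e^{-my^2/32}$ for all $y>0$.*

*Proof.* If stage $j$ occurs, it has at most $4|S|2^{-j}$ arms, which gives the bound on pulls.

Put $y_j=y/(2j^2)$ and $q=e^{-my^2/32}$. Suppose the largest remaining mean falls by more than $y_j$ in stage $j$. Then either the best arm is underestimated by $y_j/2$, or at least half of the arms are overestimated by $y_j/2$. By the Hoeffding and Markov inequalities, this has probability at most $3q^j$. Finally, $\sum_j y_j<y$ and $\min\{1,3q/(1-q)\}\le4q$. ∎

## B Proof of Lower Bounds

We prove Theorems 1 and 4(a) together, using the common form (3).

Randomly relabel the arms before running $\pi$. The new policy is equivariant under relabeling, satisfies the same hypothesis, and has expected stopping time $\overline{\mathbb E}_\nu\tau$. For this policy, write
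$$n_i=\mathbb E_\nu N_i,\qquad \varepsilon=\frac{\log(eA\Lambda)}\Lambda,\qquad h=\frac{c\|t\|_1}2,\qquad M=\frac\Phi h,\qquad\mathcal N=\mathcal N_{\Lambda^{-3}}(\nu).$$
We may assume that $c\sum_in_i\le\Phi$ and that $\varepsilon$ is below a small universal constant, since otherwise there is nothing to prove. In particular, $\Lambda$ is large.

For simple regret, $M=\Lambda$. For misidentification, $h=x$ and $M\ge2\lambda\ge\Lambda$. In both cases,
$$h\log(AM)\le\varepsilon\Phi. \tag{5}$$

**Lemma 3 (Pulls of suboptimal arms).** $\ c\sum_{i\ge2}(t_i\lambda_i-n_i)_+\le C\varepsilon\Phi$.

*Proof for simple regret.* Suppose $\Delta_i\ge A\Lambda\Phi$, so that $\mathbb P_\nu(\hat I\ne i)\ge1-1/\Lambda$. Raise the mean of arm $i$ to $\mu_1+\Delta_i/\Lambda$. The new instance lies in $\mathcal N$, so under it $\mathbb P(\hat I\ne i)\le A\Lambda\Phi/\Delta_i$. Lemma 1 gives
$$n_i/t_i\ge(1-3/\Lambda)\lambda_i-\log(A\Lambda)-2 .$$
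If $\Delta_i<A\Lambda\Phi$, the right side is negative and the inequality still holds. Multiply by $ct_i$, sum the deficits, and use (5). ∎

*Proof for misidentification.* Put $\delta=A\Phi$. Since $\Phi\le2e^{-\Lambda}$ and $\varepsilon$ is small, $\delta\le1/\Lambda$. The error probability is at most $\delta$ throughout $\mathcal N$.

Let $\beta_s=\log(1/x_s)$. Then $\Lambda\le\beta_s\le\lambda_i\le\beta_s+2$ for $i\in G_s$. For each power of two $b$, let $\mathcal C_b=\{s:b\le\beta_s<2b\}$. We will construct numbers $q_s>0$ such that
$$\frac{n_i}{t_i}\ge\Big(1-\frac6\Lambda\Big)\beta_s-\log_+\frac{q_s}{x_s}-2\quad(i\in G_s),\qquad\sum_{s\in\mathcal C_b}q_s\le C\Lambda\delta b. \tag{6}$$

*Step 1: Two simple bounds.* Raise arm $i$ to $\mu_1+\Delta_i/\Lambda$ and apply Lemma 1 to the event $\{\hat I=1\}$. This gives $n_i/t_i\ge(1-3/\Lambda)\log(1/\delta)-1$. Hence the first part of (6) always holds with $q_s=\delta$.

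Next, for $j\ne1$ and $n\ge0$,
$$\mathbb P_\nu(N_j\le n)\le2\delta+\Delta_j\sqrt n. \tag{7}$$
To see this, raise arm $j$ to $\mu_1+\Delta_j$. The event $\{N_j\le n,\hat I=1\}$ then has probability at most $\delta$. It depends on arm $j$ only through its first $\lfloor n\rfloor$ rewards. By Pinsker's inequality, its probability under $\nu$ is at most $\delta+\Delta_j\sqrt n$. Adding $\mathbb P_\nu(\hat I\ne1)$ proves (7).

*Step 2: A cluster of nearly equal arms.* Fix a nonempty class $\mathcal C_b$, and note that $\Lambda\le2b$. List its members as $s_1>s_2>\cdots$. Assign $q_s=\delta$ to the first $20b+1$ members, or to all of them if there are fewer. Call any remaining members *regular*.

Suppose regular members exist, and put $f=s_{10b+1}$. Then $f\le s_1-10b$, and every regular $s$ satisfies $s\le f-10b$. Since $c\theta_{s_1}^{-2}/4\le x_{s_1}\le1$, we have
$$Q:=\theta_f^2/c\ge4^{10b-1},\qquad |G_f|\ge x_fQ\ge e^{-2b}Q .$$
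Let $m=\lceil e^{2b}\rceil$, so that $m\le|G_f|$. Sort $G_f$ by mean and form $\lfloor|G_f|/m\rfloor$ consecutive blocks of $m$ arms. The means in some block $F$ span an interval of length
$$\omega\le2m\theta_f/|G_f|\le4e^{4b}\theta_f/Q.$$
Since $\sum_jn_j\le1/c$,
$$\omega^2\sum_jn_j\le16e^{8b}/Q\le1. \tag{8}$$

*Step 3: Windows.* For regular $s$, define
$$I_s=\big(\Lambda^{-2}\theta_s^{-2},\ 4b\Lambda\theta_s^{-2}\big],\qquad R_s=|\{j\in F:N_j\in I_s\}|,\qquad q_s=\Lambda\frac{1+\mathbb E_\nu R_s}{m+1}.$$
By (7), for each $j\in F$ the count $N_j$ lies in the union of these windows with probability at most
$$2\delta+4\sqrt{b\Lambda}\,2^{-10b}\le3\delta,$$
where we used $\delta\ge x_f\ge e^{-2b}$. Each integer lies in at most $Cb$ windows, and $1/(m+1)\le x_s$. So the sum of $q_s$ over regular $s$ is at most $\Lambda(x+Cb\delta)$. This proves the second part of (6).

*Step 4: Exchangeability.* Let $s$ be regular and $i\in G_s$. We may assume $n_i\le t_i\beta_s\le4b\theta_s^{-2}$, since otherwise the first part of (6) holds. Consider the event
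$$E=\{N_i\in I_s,\ \ 1+R_s\le q_s(m+1)\}.$$
Inequality (7) and two applications of Markov's inequality give $\mathbb P_\nu(E)\ge1-6/\Lambda$.

Form $\nu'$ by giving all arms in $F\cup\{i\}$ the mean of one fixed arm of $F$. Under $\nu'$, their $m+1$ counts are exchangeable. The event $E$ says that $i$ is among the arms of $F\cup\{i\}$ with count in $I_s$, and that there are at most $q_s(m+1)$ such arms. On any sample path, this statement holds for at most $q_s(m+1)$ of the arms. Hence $\mathbb P_{\nu'}(E)\le q_s$. This step uses only equivariance, so $\nu'$ need not lie in $\mathcal N$.

Arm $i$ has moved by at most $\Delta_i$. By (8) and Lemma 1,
$$n_i/t_i\ge(1-6/\Lambda)\log(1/q_s)-2,$$
which is trivially true if $q_s\ge1$. This completes the proof of (6).

*Step 5: Summation.* For $s\in\mathcal C_b$, put $B_b=\Lambda\delta b^2/x=A\Lambda Mb^2$, and use
$$x_s\log_+(q_s/x_s)\le x_s\log B_b+q_s/B_b .$$
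By (6), the terms $q_s/B_b$ sum to at most $Cx\sum_b1/b\le Cx$. Since $\sum_sx_s\beta_s\le\Phi$, Jensen's inequality gives $\sum_sx_s\log\beta_s\le x\log M$. So the terms $x_s\log B_b$ sum to at most $Cx\log(AM)$. The lemma now follows from (5) and (6). ∎

**Proof of Theorems 1 and 4(a).** By Lemma 3, we are done if $c\lambda X(t)\le C\varepsilon\Phi$. This holds in each of two cases.

- If $\lambda\le5\log(AM)$, use $cX(t)\le6h$ and (5).
- If $c\lambda t_2\le\Phi/\Lambda^2$, use $c\lambda X(t)\le3c\lambda\sqrt{t_2\|t\|_1}\le3\Phi/\Lambda$.

Assume neither case holds. For simple regret this implies $\Delta_2>\Phi$, so $t_i=2/\Delta_i^2$ for both penalties.

We claim that $\lambda\le2\Lambda$. For simple regret this is immediate. For misidentification, $M\le2\Lambda^2\lambda$, so $\lambda\le\Lambda+\log M\le\Lambda+\log(2\Lambda^2\lambda)$, and the claim follows for large $\Lambda$. Consequently,
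$$\sum_in_i\le\Phi/c\le4\Lambda^3/\Delta_2^2. \tag{9}$$

On $\mathcal N$, the error probability is at most $\delta$, where $\delta=A\Phi$ for misidentification and $\delta=A\Lambda^3\Phi/\Delta_2$ for simple regret. In both cases,
$$\log(1/\delta)\ge\lambda-4\log(AM)\ge\log\Lambda.$$

Call an arm $i\ge2$ *near* if $\Delta_i\le\Lambda\Delta_2$, and *far* otherwise. For near $i$, set
$$\bar\mu_i=\frac{n_1\mu_1+n_i\mu_i}{n_1+n_i},\qquad V_i=\frac{n_1(\mu_1-\bar\mu_i)^2+n_i(\bar\mu_i-\mu_i)^2}2=\frac{n_1n_i}{(n_1+n_i)\,t_i}.$$
Here $n_i>0$, by Lemma 1 applied after raising arm $i$ to $\mu_1+\Delta_i$.

First suppose $\bar\mu_i\ge\mu_2$, which always holds for $i=2$. Put $g=\Delta_2/\Lambda^2$, move arm $1$ to $\bar\mu_i$, and move arm $i$ to $\bar\mu_i+g$. Arm $i$ is now best. Arm $1$ has gap $g\ge\Delta_i/\Lambda^3$, and every other arm $j$ has gap at least $\Delta_j-\Delta_2+g\ge\Delta_j/\Lambda^2$. The new instance therefore lies in $\mathcal N$.

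By (9), the left side of Lemma 1 is at most
$$(1+1/\Lambda)V_i+(1+\Lambda)n_ig^2/2\le(1+1/\Lambda)V_i+4 .$$
Applying the lemma to $\{\hat I=1\}$ gives
$$V_i\ge\lambda':=(1-2/\Lambda)\lambda-C\log(AM).$$
If instead $\bar\mu_i<\mu_2$, then $V_i\ge n_1\Delta_2^2/2\ge V_2\ge\lambda'$.

By the definition of $T$ and (5), it follows that
$$cn_1+c\sum_{\rm near}n_i\ge c\lambda'T(t_{\rm near})\ge c\lambda T(t_{\rm near})-C\varepsilon\Phi. \tag{10}$$
Subadditivity of $X$ gives
$$\Phi\le c\lambda T(t_{\rm near})+c\sum_{\rm far}t_i\lambda_i+c\sum_{\rm near}t_i(\lambda_i-\lambda)+c\lambda X(t_{\rm far}).$$
By (10) and Lemma 3, the first two terms total at most $c\sum_in_i+C\varepsilon\Phi$.

The third term is at most $Ch\log\Lambda$. For simple regret, this holds because $\lambda_i-\lambda\le\log\Lambda$ on near arms. For misidentification, near arms meet at most $C\log\Lambda$ groups, and $x_s\log(x/x_s)\le x$ for each.

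The fourth term is at most $3c\lambda\sqrt{t_2\|t\|_1}/\Lambda\le3\Phi/\Lambda$. ∎

For the remaining results, define
$$v(\Delta,z)=\frac{2\log(e(\Delta\vee z)/z)}{(\Delta\vee z)^2}.$$
This function is nonincreasing in each argument, and $v(\kappa\Delta,\kappa z)=\kappa^{-2}v(\Delta,z)$. By (1), the right side of (4) lies between $c\sum_{i\ge2}v(\Delta_i,z)$ and four times that sum.

**Proof of Theorem 4(b).** No relabeling is needed here. Put $z=4eA\Phi$ and $D_i=\Delta_i\vee z$ for all $i\in[K]$.

If $\mathbb P_\nu(\hat I=i)\le1/2$, raise arm $i$ to $\mu_1+D_i$. The new instance lies in $\mathcal N_1(\nu)$, so under it $\mathbb P(\hat I\ne i)\le A\Phi/D_i$. Lemma 1 gives $2D_i^2\,\mathbb E_\nu N_i\ge\frac12\log(eD_i/z)$, that is, $\mathbb E_\nu N_i\ge v(\Delta_i,z)/8$.

At most one arm has $\mathbb P_\nu(\hat I=i)>1/2$. Such an arm has $\Delta_i\le2A\Phi\le z$, and hence the same value of $v$ as arm $1$. Therefore
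$$c\,\mathbb E_\nu\tau\ge\frac c8\sum_{i\ge2}v(\Delta_i,z)\ge\frac{c}{8(4eA)^2}\sum_{i\ge2}v(\Delta_i,\Phi)\ge\frac{\Phi}{4000A^2}.\qquad∎$$

## C Upper Bounds for PACE

A round is *executed* if it passes Step 2. A subscript $r$ denotes the value of a variable in round $r$.

Since $\ell(r,k)-\log8\le\ell(r+1,k)\le\ell(r,k)$, the quantity $\ell^{7/8}\theta^{-2}$ is at least $1$ in every round and at most $4$ in the first. An executed round therefore costs at most
$$Cu\ell^{7/8}+c\ell\|\hat t\|_1+c\ell X(\hat t),\qquad\text{where }\ \hat t_i\le4\eta^{-4}\theta^{-2}. \tag{11}$$
If the round is not full, then $\hat t_i\le4\theta^{-2}$.

The *drop* of a round is the decrease in $\max_{i\in S}\mu_i$. For $p=1$, the regret is the sum of the drops plus the regret, within $S$, of the selection in Step 2. By Lemma 2, that selection has cost plus expected regret at most $C(ck)^{1/3}+CKc$. We set this $CKc$ aside until the proof of Theorem 5.

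**Lemma 4 (Effect of errors).** *In an executed round, conditionally on the past:*

1. *A given best arm of $S$ is removed with probability at most $e^{-\ell}\le u/\theta^p$.*
2. *For $p=1$, the expected drop is at most $\min\{u,\theta\}$.*
3. *The round costs at most $C\theta^p$. Whatever its outcome, the expected cost and penalty incurred afterwards are at most $C\theta^p$.*

*Proof.* The test statistic for $i\in J$ has variance proxy at most $1/(\ell\hat t_i)$. If $\mu_i\ge\mu_a$, it reaches its threshold with probability at most $e^{-\ell}$. This proves part 1.

Let $g=\max_{i\in S}\mu_i-\mu_a$. The drop is at most $g$, and a given best arm enters $J$ with probability at most $e^{-mg^2/4}$. Since $ge^{-mg^2/4}\le m^{-1/2}\le\theta$, the expected drop is at most $\theta e^{-\ell}$. This proves part 2.

By (11), an executed round costs at most $Cu\ell^{3/2}$, which is at most $C\theta^p$ because $u\le\theta^p$. Applying the condition in Step 2 to the last executed round shows that all executed rounds together cost at most $C\theta^p$. In particular, PACE stops. For $p=0$ the penalty is at most $1$. For $p=1$, the later expected drops sum to at most $\theta$, and $(ck)^{1/3}\le\theta$. This proves part 3. ∎

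Now fix a cutoff $\zeta\ge0$, with $\zeta=0$ if $p=0$, such that $D_i=\Delta_i\vee\zeta>0$ for $i\ge2$. In Lemma 5 and its applications, define $G_s,x_s,x$ by (2) with $D_i$ in place of $\Delta_i$, and put
$$t_i=\frac2{D_i^2},\quad L_s=\log\Big(e+\frac{\theta_s^p}{x_s}\Big),\quad L=\log\Big(e+\frac{D_2^p}x\Big),\quad\rho=\sum_sx_sL_s^{7/8}+Kc .$$
Since $L_s\ge L-\log2$, we have $xL^{7/8}\le C\rho$.

Let $\mathcal A_r$ be the event that round $r$ is executed, starts with arm $1$ in $S$, and has $\theta_r\ge\zeta$. Put $U_r=u_r\mathbf 1_{\mathcal A_r}$. Let $Z$ be the total cost of the rounds for which $\mathcal A_r$ holds.

**Lemma 5 (Cost while the best arm survives).** *We have $\sum_r\mathbb EU_r\le C(x+Kc)$ and*
$$\mathbb EZ\le2\sum_sx_sL_s+cLX(t)+C(\rho+\zeta).$$
*If $\zeta=0$, then also $\|Z\|_{L^2}\le C(\sum_sx_sL_s+Kc)$.*

*Proof.* All sums below are over rounds for which $\mathcal A_r$ holds. Call an arm $i\in S$ *sound* in such a round if the following conditions hold:

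- $\Delta_a\le\eta^3\theta$;
- $|d_i-(\mu_a-\mu_i)|\le\eta^3\theta$;
- if $i\in J$, then $i$ is removed.

For $i\in J$, the second condition gives $\mu_a-\mu_i\ge(1-\eta)d_i$. By Lemma 2 and Hoeffding's inequality, the conditional probability that $i$ is unsound is therefore at most
$$4e^{-1/(32\eta)}+2e^{-1/(4\eta)}+e^{-\eta^2\ell}\le\eta^{10},$$
where we used $\eta\le10^{-4}$.

A sound arm with $\Delta_i\ge2\theta$ belongs to $J$ and is removed. A sound arm in $J$ satisfies $|d_i-\Delta_i|\le2\eta d_i$, and hence
$$\Delta_i\ge\eta^2\theta/2,\qquad\hat t_i\le(1+9\eta)\,2/\Delta_i^2. \tag{12}$$
We bound the three terms of (11) in turn.

*Step 1: The overhead $O_r=U_r\ell_r^{7/8}$.* For $i\in G_s$, the probability that $\mathcal A_r$ holds with $i\in S$ is at most $256^{-(r-\max\{s+1,r_0\})_+}$. Also $k\le2(k-1)$ and $c|G_s|\theta_s^{-2}\le4x_s$. Minkowski's inequality gives
$$\|U_r\|_{L^2}\le C\sum_s4^{-|r-s|}x_s+C4^{-(r-r_0)}u_{r_0}. \tag{13}$$
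Since $u_{r_0}\le4Kc$, this proves the first claim.

Write $O_r=\psi_r(U_r)$, where $\psi_r(y)=y(\ell_*+\log(e+\theta_r^p/y))^{7/8}$. The function $\psi_r$ is increasing and $\psi_r(y)/y$ is decreasing. Thus $\psi_r$ is subadditive and $\psi_r(y)\le(1+y/y')\psi_r(y')$. In particular, $\|O_r\|_{L^2}\le2\psi_r(\|U_r\|_{L^2})$.

Moreover, $\psi_r(4^{-|r-s|}y)\le C2^{-|r-s|}\psi_s(y)$ and $\psi_{r_0}(u_{r_0})\le4Kc$. With (13), these facts give
$$\sum_r\|O_r\|_{L^2}\le C\rho. \tag{14}$$

*Step 2: The term $c\ell\|\hat t\|_1$.* Let $B_r$ count the unsound arms. Its conditional second moment is at most $k^2\eta^{10}$. Unsound arms contribute at most $4c\ell\eta^{-4}\theta^{-2}B_r$, which has $L^2$ norm at most $4\|O_r\|_{L^2}$.

For sound arms we use the following inequality, valid for all $\ell,L'\ge1$:
$$\ell+9\ell^{7/8}\le L'+CL'^{7/8}+Ce^{\ell-L'}\ell^{-2}. \tag{15}$$
It is immediate if $\ell\le L'+L'^{7/8}$. Otherwise $y=\ell-L'$ satisfies $\ell\le2y^2$, so $\ell^3\le Ce^y$.

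Fix $s$. Let $y_r$ be the sum of $c\Delta_i^{-2}$ over the sound arms $i\in J\cap G_s$ of round $r$ that have $\Delta_i\ge\zeta$. These arms are removed, so $\sum_ry_r\le x_s$. Also $y_r\le u_r(\theta_r/\theta_s)^2$. If $y_r>0$, then (12) gives $\theta_r/\theta_s\le4\ell_r^{1/4}$. Therefore
$$y_r\theta_r^p/u_r\le\theta_s^p(\theta_r/\theta_s)^{2+p}\le C\ell_r\theta_s^p2^{-|r-s|}.$$
Since $e^{\ell_r}=e^{\ell_*}(e+\theta_r^p/u_r)$, it follows that
$$\sum_ry_re^{\ell_r}/\ell_r\le C(x_s+\theta_s^p)\le Cx_se^{L_s}.$$
By (12) and (15), on every sample path these arms contribute at most
$$2\sum_ry_r(\ell_r+9\ell_r^{7/8})\le2x_sL_s+Cx_sL_s^{7/8}.$$
When $\zeta=0$, all arms have now been counted. Since $X(\hat t)\le3\|\hat t\|_1$, the $L^2$ bound on $Z$ follows.

*Step 3: The remaining terms when $\Delta_2<\zeta$.* In every round, (1), (11) and the inequality $2\sqrt k\,\eta^{-4}\le\eta k+\eta^{-9}$ give
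$$c\ell X(\hat t)\le12c\ell\sqrt k\,\eta^{-4}\theta^{-2}\le6O_r+6c\ell\eta^{-9}\theta^{-2}. \tag{16}$$
Suppose $Y=\{i\ge2:\Delta_i<\zeta\}$ is nonempty, so that $p=1$. Put $y=c\theta^{-2}\max\{1,|J\cap Y|\}$. Then $y\le u$ and $y\le x(\zeta/\theta)^2$.

The last term of (16) and the contribution of $Y$ to $c\ell\|\hat t\|_1$ total at most
$$C\ell^3y\le C(y+y^{3/4}\theta^{1/4}).$$
Summing over $\theta_r\ge\zeta$ gives at most $C(x+x^{3/4}\zeta^{1/4})\le C(x+\zeta)$. This proves the lemma in this case.

*Step 4: The term $c\ell X(\hat t)$ when $\Delta_2\ge\zeta$.* Now $D_i=\Delta_i$. We divide the rounds into three types.

(i) *Some arm is unsound.* This has conditional probability at most $\min\{1,k\eta^{10}\}\le\sqrt k\,\eta^5$. By the first inequality in (16), the expected contribution of round $r$ is at most $12\,\mathbb EO_r$.

(ii) *All arms are sound, and either the round is not full or $\theta\ge\eta^{-10}\Delta_2$.* We claim that $\theta\ge\Delta_2$ and
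$$c\ell X(\hat t)\le6O_r+12c\ell^{7/8}/(\theta\Delta_2). \tag{17}$$
If $\theta\ge\eta^{-10}\Delta_2$, this follows from (16). If the round is not full, then both $a$ and some other arm have gaps at most $2\eta^2\theta$, so $\Delta_2\le2\eta^2\theta$. In that case
$$c\ell X(\hat t)\le12c\ell\sqrt k\,\theta^{-2}\le6c\ell\theta^{-2}(\eta k+1/\eta),$$
which again gives (17).

We have $\ell\le C\log(e+\Delta_2^{p+2}/c)+3\log(\theta/\Delta_2)$. The last terms of (17) therefore sum to at most
$$Cc\Delta_2^{-2}\log^{7/8}(e+\Delta_2^{p+2}/c)\le CxL^{7/8}.$$
Here we used $c\Delta_2^{-2}\le x$ and the monotonicity of $y\mapsto y\log^{7/8}(e+\Delta_2^p/y)$.

(iii) *All arms are sound, the round is full, and $\theta<\eta^{-10}\Delta_2$.* Such a round removes all arms but one, so it occurs at most once. Put $y=cX((t_i)_{i\in J})$, so that $y\le cX(t)\le6x$. By (12), $y\le24\sqrt\ell\,u$. Hence
$$ye^\ell\le C(x+\sqrt\ell\,\theta^p)\le C\ell^2xe^L.$$
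By (12) and (15), the round contributes at most $(\ell+9\ell^{7/8})y\le cLX(t)+CxL^{7/8}$.

Adding these bounds and using (14) completes the proof. ∎

**Proof of Theorem 2.** Lemma 4 shows that the risk is at most $C$. For the second bound, assume $\Delta_2>0$ and take $\zeta=0$.

Then $L=\lambda\ge\Lambda$ and $\lambda\le L_s\le\lambda+\log(x/x_s)$. Lemma 5 gives
$$\mathbb EZ\le(1+C\Lambda^{-1/8})\Phi+CKc,\qquad\|Z\|_{L^2}\le C(\Phi+Kc).$$
By Lemma 4, the penalty and later cost caused by removing arm $1$ contribute at most $C\sum_r\mathbb EU_r\le C(\Phi/\Lambda+Kc)$.

The only other source of error is quitting while arm $1$ is in $S$. In the first round, this requires $1<u_{r_0}\le4Kc$. In a later round, $u_r\le4u_{r-1}\le4Z$, so it requires $Z>1/5$. By Markov's inequality applied to $Z^2$, the probability of quitting in this way is at most
$$4Kc+\min\{1,C(\Phi+Kc)^2\}\le C\Lambda^{-1/8}\Phi+CKc.\qquad∎$$

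**Proof of Theorem 5.** Write $z=\Phi$ and $h=z/\Lambda$, and take $\zeta=z\Lambda^{-1/4}$. Then $x\le z\Lambda^{-1/2}$. Apart from $Z$ and the term $CKc$ set aside above, the risk has three sources.

- Arm $1$ may be removed in a round with $\theta_r\ge\zeta$. By Lemma 4, the drop and everything after it contribute at most $C\sum_r\mathbb EU_r\le C(x+Kc)$.
- A round with $\theta_r<\zeta$ may be executed. By Lemma 4, the first such round and everything after it contribute at most $C\zeta$.
- PACE may quit in a round $r$ before either event occurs. Then $\theta_r<Z+u_r$ and $u_r\le U:=u_{r_0}+4\sum_{r'}U_{r'}$. The final selection contributes at most $C(u_r\theta_r^2)^{1/3}\le CU^{1/3}(Z+U)^{2/3}$.

Hölder's inequality now gives
$$\mathcal R_{\rm SR}\le\mathbb EZ+C(x+Kc+\zeta)+C(x+Kc)^{1/3}(\mathbb EZ+x+Kc)^{2/3}. \tag{18}$$
It remains to compare the bound in Lemma 5 with (4).

At most $2+\log_2\Lambda$ groups have $\theta_s<z$. Each satisfies $x_sL_s\le z\Lambda^{-1/2}\log(e+\sqrt\Lambda)$. Together they contribute at most $Cz\Lambda^{-1/4}$, both to $\sum_sx_sL_s$ and to $\rho$.

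Let $\sum'$ range over the other groups, and put $\alpha_s=\log(e\theta_s/z)\ge1$. Then
$$\textstyle\sum'x_s\le h,\qquad 2\sum'x_s\alpha_s\le c\sum_{i\ge2}t_i(z)\lambda_i(z)\le z,\qquad\sum'\alpha_s^{-2}\le C .$$
Since $\theta_s/x_s\ge2$, we have $L_s\le\alpha_s+\log\Lambda+\log(h/x_s)$. Also $x_s\log(h/x_s)\le2x_s\log\alpha_s+h\alpha_s^{-2}$. By Hölder's inequality,
$$\textstyle\sum'x_s\log\alpha_s\le C\sum'x_s\alpha_s^{7/8}\le Ch^{1/8}z^{7/8}=Cz\Lambda^{-1/8}.$$
Combining these bounds, and applying Hölder's inequality once more for $\rho$, we obtain
$$2\sum_sx_sL_s\le c\sum_{i\ge2}t_i(z)\lambda_i(z)+Cz\Lambda^{-1/8},\qquad\rho\le Cz\Lambda^{-1/8}+Kc .$$

If $\Delta_2<z$, then $cLX(t)\le6x\log(e+z/x)\le Cz\Lambda^{-1/4}$. If $\Delta_2\ge z$, then $t=t(z)$, $x=h$ and $L\le\lambda_2(z)+\log\Lambda$, so
$$cLX(t)\le c\lambda_2(z)X(t(z))+6h\log\Lambda.$$
In both cases, (4) gives $\mathbb EZ\le(1+C\Lambda^{-1/8})z+CKc$.

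The last term of (18) is at most $Cz(1/\Lambda+Kc/z)^{1/6}$ if $Kc\le z$, and at most $CKc$ otherwise. The theorem follows. ∎

## D Proofs of the Corollaries

**Proof of Corollary 3.** Consider an instance with complexity $H$. Call a group *heavy* if $x_s/x\ge\lambda^{-2}$, and let $\alpha$ be the total share of the heavy groups in $x$. By (1), $cX(t)\le6x(\alpha+1/\lambda)$.

Heavy groups contribute at most $2\log\lambda$ to the entropy. The group $j$ scales coarser than that of arm $2$ has share at most $4K4^{-j}$, so groups with $j>\lceil\log_2K\rceil$ contribute at most $C$. The remaining groups contribute at most $(1-\alpha)\log\log(eK)+C$. Hence
$$\Phi\le2x\big[\lambda+3\alpha\lambda+(1-\alpha)\log\log(eK)\big]+Cx\sqrt\lambda\le W(H)+Cx\sqrt\lambda .$$
The right side increases with $H$, and $\lambda\ge\Lambda_H$. Theorem 2 now gives the upper bound.

For the converse, we may assume that $\Lambda_H$ is large. Consider two Gaussian instances of complexity $H$.

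- In the first, all gaps except $\Delta_2$ tend to infinity. Then $\Phi\to8x\lambda$.
- In the second, for $K\ge4$, put $R=\lfloor\log_4K\rfloor$ and take $4^j$ arms with gap $2^j\Delta_2$ for each $0\le j<R$. Let all other gaps tend to infinity. Then $\mathrm{Ent}\to\log R$, and $\Phi\ge2x(\lambda+\mathrm{Ent})$.

One of these constructions gives an instance $\nu$ with $W(H)-Cx\le\Phi\le CW(H)$, so that $|\Lambda-\Lambda_H|\le C$. Moreover, $\mathcal N_{\Lambda^{-3}}(\nu)\subset\mathcal M_{\Lambda^6H}$ and $W(\Lambda^6H)\le\Lambda^6W(H)$. Apply Theorem 1 with $CA\Lambda^6$ in place of $A$. ∎

**Proof of Corollary 6.** The upper bound follows from Theorems 2 and 5. For the lower bound, it suffices to prove that
$$\Phi(\nu')\le C\kappa^{-2}\Phi(\nu)\qquad\text{for }\nu'\in\mathcal N_\kappa(\nu),\ 0<\kappa\le1. \tag{19}$$
Indeed, Theorems 1 and 4(a) then apply with $A=C\Lambda^6e^{o(\Lambda)}$.

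For simple regret, $v(\kappa\Delta,z)\le\kappa^{-2}v(\Delta,z)$. So the right side of (4) for $\nu'$, evaluated at $z=\Phi(\nu)$, is at most $4\kappa^{-2}z$. Since that right side is nonincreasing, (19) follows.

For misidentification, $\Phi(\nu')\le8x'\lambda'+2x'\mathrm{Ent}'$ and $x'\lambda'\le\kappa^{-2}x\lambda$. Let $\phi(y)=y\log(e+\kappa^{-2}x/y)$, which is increasing and subadditive. Since $x'\le\kappa^{-2}x$, we have $x'\mathrm{Ent}'\le\sum_s\phi(x'_s)$.

Match the arms of $\nu$ and $\nu'$ by rank. Number the groups of $\nu'$ that arms of $G_s$ can enter as $j=0,1,\dots$, starting from the finest. The arms of $G_s$ contribute at most $16\kappa^{-2}4^{-j}x_s$ to the $j$-th of them. Hence
$$x'\mathrm{Ent}'\le\sum_s\sum_{j\ge0}\phi(16\kappa^{-2}4^{-j}x_s)\le C\kappa^{-2}x(1+\mathrm{Ent}),$$
which proves (19). ∎

## References

[1] M. O. Harding and K. Kandasamy. Balancing performance and costs in best arm identification. NeurIPS, 2025. arXiv:2505.20583.

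[2] H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.

[3] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[4] C. Qin and D. Russo. Optimizing adaptive experiments: A unified approach to regret minimization and best-arm identification. arXiv:2402.10592, 2024.

[5] T. L. Lai. Nearly optimal sequential tests of composite hypotheses. *Annals of Statistics*, 16(2):856–886, 1988.

[6] L. Chen and J. Li. On the optimal sample complexity for best arm identification, arXiv:1511.03774, 2015; and Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture, COLT, 2016.

[7] L. Chen, J. Li and M. Qiao. Towards instance optimal bounds for best arm identification. COLT, 2017.

[8] P. M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

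[9] J. Yao, J. Zhao and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

[10] Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.

[11] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7:1079–1105, 2006.

[12] J. Kiefer and J. Sacks. Asymptotically optimum sequential inference and design. *Annals of Mathematical Statistics*, 1963.

[13] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17(1):1–42, 2016.

[14] Y. Zhao, C. Stephens, C. Szepesvári and K.-S. Jun. Revisiting simple regret: Fast rates for returning a good arm. ICML, 2023.
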